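# How Many Channels Does an Augmented Neural ODE Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

On images, an Augmented Neural ODE appends $p$ channels of zeros and integrates a convolutional vector field. We ask how large $p$ must be for one such field to compute a given smooth invertible convolutional network at all resolutions. For images, the complete obstruction at $p=0$ is a sign and two winding numbers, and $p=1$ always suffices, however many channels the data has. For signals on a $D$-dimensional grid, the exact worst-case number of channels is $2\lceil D/4\rceil-1$. Further channels make flows cheaper: shifting a $c$-channel $N\times N$ image by $s$ pixels has optimal Lipschitz cost of order $\min\{N,\,s(1+c/p)\}$.

## 1 Introduction

Neural ODEs (NODEs) transform their input by following a learned vector field (Chen et al., 2018). Dupont et al. (2019) observed that such a transformation is always a homeomorphism, and proposed Augmented Neural ODEs (ANODEs), which pad the state with zeros. Their theory concerns arbitrary vector fields on $\mathbb R^d$. Their image experiments use a more rigid model, in which the field is a convolutional block and the zeros come as $p$ whole channels. Later theorems double the state space (Zhang et al., 2020), which here means taking $p$ equal to the number of data channels, or fix the size of the image (Li et al., 2022; Cai and Tai, 2026).

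The same convolutional weights apply to images of every size, so it is natural to ask what a single convolutional field can compute at all sizes, and how this depends on $p$. We answer this for smooth invertible networks. Without augmentation there is an obstruction unrelated to crossing trajectories, which rules out even a shift by one pixel. One channel of zeros removes every obstruction for sequences, images, videos and time-varying volumes. On a five-dimensional grid three channels can be necessary, and we find the exact number in every dimension. Finally, we determine the cost of a shift up to absolute constants, for every $p$ and every resolution.

## 2 Convolutional Neural ODEs

Let $X_m$ be the space of bounded signals $x:\mathbb Z^D\to\mathbb R^m$, with $\|x\|$ the supremum of the absolute values of all entries. Images correspond to $D=2$. An $N\times N$ image with circular padding is a periodic signal, so a statement about $X_m$ covers all resolutions at once. The shift by $v\in\mathbb Z^D$ is $(S^vx)(u)=x(u-v)$.

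A map $F:X_m\to X_n$ is *convolutional* if it commutes with shifts and, on each ball, $F(x)(0)$ is continuous under pointwise convergence of $x$. Balls are compact for pointwise convergence, so these are exactly the maps that CNNs approximate uniformly on balls. The class is closed under composition and under uniform limits on balls.

**Invertible layers.** An *invertible layer* is a bijection $\Phi$ of $X_c$ such that $\Phi$ and $\Phi^{-1}$ are convolutional and smooth, with each derivative bounded on balls. Invertible layers form a group, so a whole network counts as one layer. Examples are invertible convolutions and, with smooth activations, channelwise affine coupling layers and residual blocks $x+g(x)$ with $\operatorname{Lip}(g)<1$.

**Flows with extra channels.** A *convolutional field* is a family of convolutional maps $f(\cdot,t):X_m\to X_m$, $0\le t\le T$. We require that $f$ be piecewise continuous in $t$, uniformly on balls, and that its derivative $D_hf$ be bounded and jointly continuous on each time piece. Let $\phi$ be the time-$T$ flow of $\dot h=f(h,t)$.

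We say that $\Phi$ *can be represented with $p$ channels* if, for some convolutional field on $X_{c+p}$, the first $c$ channels of $\phi(x,0)$ equal $\Phi(x)$ whenever $\|x\|\le1$. The case $p=0$ is a NODE.

**Symbols.** The Jacobian $A=D\Phi(0)$ is a convolution $\sum_vA_vS^v$ with a summable kernel (Appendix A). Its *symbol*
$$\hat A(k)=\sum_vA_ve^{ik\cdot v},\qquad k\in\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D,$$
is an invertible $c\times c$ matrix at each frequency $k$. Since the kernel is real, $\hat A(-k)=\overline{\hat A(k)}$. We call any continuous map with this symmetry *real*.

## 3 A simple example: shifting an image

Consider moving an image one pixel to the right. At each resolution this is a rotation of $\mathbb R^{cN^2}$, so it is the flow of a linear ODE.

**Proposition 1.** *The one-pixel shift cannot be represented with $p=0$. It can be represented with $p=1$.*

All proofs are in the appendix. The idea here is to linearize the flow at the zero image. The determinant of the resulting symbol never vanishes, so the number of times it winds around the origin cannot change along the flow. This number is $0$ for the identity and $c$ for the shift. With a spare channel, we rotate a data channel into it and rotate it back one pixel further on. The data move right while the zeros move left.

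## 4 Layers Neural ODEs cannot represent

Define the *sign* of an invertible layer as the sign of $\det\hat A(0)$. Define its *index* $\operatorname{ind}\Phi\in\mathbb Z^D$ as the vector of winding numbers of $\det\hat A$ around the $D$ coordinate circles. By continuity, linearizing at any other constant signal gives the same values. Hence signs multiply and indices add under composition. Shifting one channel by $v$ has index $v$.

On images, these invariants are the only obstruction. They also obstruct approximation by nonsmooth fields such as ReLU networks.

**Theorem 1.** *For an invertible layer $\Phi$ on images, the following are equivalent.*

1. *$\Phi$ can be represented with $p=0$.*
2. *On the unit ball of $X_c$, $\Phi$ is a uniform limit of flows of shift-equivariant Lipschitz fields with finite receptive fields.*
3. *$\Phi$ has sign $+1$ and index $0$.*

## 5 Adding channels

For every $p$, representability depends only on the Jacobian at zero.

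**Proposition 2.** *An invertible layer can be represented with $p$ channels if and only if $\binom{\hat A}{0}$ can be deformed to $\binom{I}{0}$ through real maps from $\mathbb T^D$ to the injective complex $(c+p)\times c$ matrices. In that case the flow can be chosen to return the extra channels to zero, and the unit ball can be replaced by any ball.*

Solving this deformation problem gives our main result.

**Theorem 2.** *Let $n=2\lceil D/4\rceil-1$. Every invertible layer on $\mathbb Z^D$, with any number $c$ of data channels, can be represented with $n$ channels. For every $c\ge n$, some invertible convolution with a finite kernel cannot be represented with fewer.*

| Grid dimension $D$ | 1–4 | 5–8 | 9–12 | 13–16 |
|---|---|---|---|---|
| Channels needed in the worst case | 1 | 3 | 5 | 7 |

A general position argument shows that $\lceil D/2\rceil$ channels suffice. In the other direction, a symbol has a higher winding number in each odd dimension $2j-1$, and undoing it takes $j$ channels. For a real kernel, the frequencies $k$ and $-k$ contribute equally to this number when $j$ is odd and cancel when $j$ is even. This explains the steps of four. The delicate part is to show that the cancellation leaves no obstruction modulo 2.

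The fields in Theorem 2 may have infinite receptive fields. If a small error is allowed, the block used by Dupont et al. (2019) is enough. It consists of $1\times1$, $3\times3$ and $1\times1$ convolutions separated by ReLUs, with time as an additional input channel.

**Corollary 1.** *Let $\Phi$ be an invertible layer on images and let $\varepsilon>0$. There is an ANODE with $p=1$, whose field is one such block with enough filters, such that $\|\phi(x,0)-(\Phi(x),0)\|\le\varepsilon$ for all $\|x\|\le1$. In particular, with circular padding, one set of weights works at every resolution.*

### 5.1 Computational cost

We now fix a periodic $N\times N$ grid and allow many more fields. A field has *range $r$* if the velocity at each pixel depends only on pixels at most $r$ rows and columns away. It need only be Lipschitz, and its weights may vary from pixel to pixel. The block above has range 1. The *cost* of a field is
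$$\Lambda=\int_0^T\operatorname{Lip}(f(\cdot,t))\,dt,$$
with Lipschitz constants taken in the norm $\|\cdot\|$. It is unchanged by rescaling time. A solver that keeps the product of step size and Lipschitz constant bounded needs a number of steps at least proportional to $\Lambda$.

**Theorem 3.**

*(a) Let $1\le s\le N/2$ and $p\ge0$. Consider range 1 fields on $c+p$ channels for which, whenever $\|x\|\le1$, the first $c$ channels of $\phi(x,0)$ are within $1/2$ of $x$ shifted by $s$ columns. The infimum $\Lambda^*$ of their costs satisfies*
$$\frac{\mu}{90}\le\Lambda^*\le5\mu,\qquad\mu=\min\Big\{N,\ s\Big(1+\frac cp\Big)\Big\},$$
*where $\mu=N$ if $p=0$.*

*(b) For each invertible layer $\Phi$ on images with nonzero index there are $\varepsilon,C>0$ with the following property. If an unaugmented field of range $r\ge1$ and cost $\Lambda$ has flow within $\varepsilon$ of $\Phi$ on all $N\times N$ images with $\|x\|\le1$, then $r(1+\Lambda)\ge N/C$.*

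Thus the first extra channel removes the dependence on resolution, and further channels keep lowering the cost until $p$ is comparable to $c$.

The proof cuts the field along a column. Far from the cut the flow still shifts the image, so $cs$ numbers per row pile up against the cut. They must be stored within distance $O(\Lambda)$, where there are only $O(p\Lambda)$ free entries per row. The Borsuk–Ulam theorem shows that no nonlinear encoding beats this count.

### 5.2 Relation to other models

**Neural ODEs.** Zhang et al. (2020), Kuehn and Kuntz (2023) and Andersdotter et al. (2024) embed maps in augmented flows without asking the field to be local. Li et al. (2022) approximate shift-invariant functions on a fixed grid. Cai and Tai (2026) show that, on a fixed grid, zero-padded convolutional flows approximate all orientation-preserving diffeomorphisms with no augmentation. Theorem 3 shows that such universality cannot hold at a cost independent of resolution, even with arbitrary position-dependent weights. The rescaling that reduces a diffeomorphism to its Jacobian is classical (Milnor, 1965, §6). We use the fact that it preserves convolutional structure.

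**ResNets and normalizing flows.** A ResNet computes the shift in one block, $x+(S^vx-x)$. In contrast, contractive residual blocks (Behrmann et al., 2019), channelwise affine couplings and $1\times1$ convolutions all have index zero. By Theorem 1, every smooth stack of them with positive sign is a NODE. Hoogeboom et al. (2020) build invertible convolutions as linear flows. Li et al. (2019) showed that the space of orthogonal convolutions is disconnected, which is a linear precursor of Proposition 1.

**Lattice models in physics.** For unitary linear maps, the index is the flow of Kitaev (2006). Gross et al. (2012) develop it for quantum walks and cellular automata. Ranard et al. (2020) and Yin et al. (2024) prove that local quantum dynamics cannot quickly produce a shift. Cutting the dynamics and controlling the error by a light cone (Lieb and Robinson, 1972) comes from this literature. For nonlinear flows with extra channels, we combine it with the Borsuk–Ulam theorem.

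The classification of real symbols with arbitrarily many channels is Atiyah's (1966), and forms class BDI in the periodic table of Kitaev (2009). Bounds of the form $\lceil D/2\rceil$ are standard stable range estimates (see Rieffel, 1983). To our knowledge, the exact count in Theorem 2, the nonlinear classification in Theorem 1 and the cost law in Theorem 3 are new.

## 6 Scope and Future Work

Our results concern maps from signals to signals. A dense linear head can absorb a shift, so they do not explain the classification accuracies of ANODEs. Errors are measured in the worst case over all bounded signals. The cost $\Lambda$ is a proxy for the number of function evaluations and does not bound it for every solver. We report no experiments.

**Uniform approximation for $D\ge5$.** The lower bound in Theorem 2 covers differentiable, weight-sharing fields that represent the layer or approximate its Jacobian at zero. We do not know whether fewer channels suffice for uniform approximation alone.

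**Nonsmooth layers.** The construction in Proposition 2 differentiates the target. It is open whether one channel suffices for all bi-Lipschitz convolutional maps of images.

## 7 Conclusion

A convolutional NODE cannot produce a net transport of degrees of freedom across an image. Together with orientation, this is the only restriction on the smooth invertible layers it can represent. Channels of zeros supply a return path for this transport. One is enough on grids of dimension at most four, $2\lceil D/4\rceil-1$ are needed in general, and additional channels lower the cost of the flow.

## A Preliminaries

Let $\mathcal W$ be the commutative Banach algebra of real summable kernels on $\mathbb Z^D$. We identify a matrix over $\mathcal W$ with its convolution operator and with its symbol. The operator norm is equivalent to the $\ell^1$ norm of the kernel. By Wiener's lemma, a square matrix over $\mathcal W$ is invertible exactly when its symbol is invertible at every $k$.

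### A.1 Jacobians at constant signals

Let $F$ be convolutional and differentiable at a constant signal $z$. The maps $x\mapsto(F(z+tx)-F(z))/t$ are convolutional and converge to $DF(z)$ uniformly on balls. So $DF(z)$ is convolutional.

The values of the bounded linear map $x\mapsto(DF(z)x)(0)$ on finitely supported signals define a summable kernel. Continuity under bounded pointwise convergence extends the kernel formula to all $x$. Thus $DF(z)$ is a matrix over $\mathcal W$. Applying this to $\Phi$ at $0$ and to $\Phi^{-1}$ at the constant signal $\Phi(0)$ shows that $\hat A(k)$ is invertible.

### A.2 Linearizing a flow

By uniqueness and equivariance, the trajectory $z(t)$ of a convolutional field starting at $0$ consists of constant signals. The Jacobian $J_t=D\phi_t(0)$ solves
$$\dot J_t=D_hf(z(t),t)J_t,\qquad J_0=I.$$
By A.1, it is a continuous path of invertible matrices over $\mathcal W$.

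### A.3 Truncating a field

Given a convolutional field $f$, define $f^{(r)}(h,t)(u)$ by setting $h$ to zero beyond distance $r$ from $u$ and evaluating $f$ at $u$. This field is equivariant, has range $r$, and has Lipschitz constant no larger than that of $f$. By compactness, $f^{(r)}\to f$ uniformly on balls and in $t$. By Gronwall's lemma, the flows converge uniformly on balls.

## B Proof for the shift

*Proof of Proposition 1.* Let $e$ be the first coordinate vector. If a NODE represents $S^e$, then $J_T=S^e$. By A.2, $\det\hat J_t$ is a homotopy of nonvanishing functions from $1$ to $e^{ick_1}$. These have different winding numbers, a contradiction.

A *quarter turn* of a pair of entries $(y,z)$ is the flow of $\dot y=-z$, $\dot z=y$ for time $\pi/2$. It maps $(y,z)$ to $(-z,y)$. Let $a$ be the extra channel. Apply a quarter turn to all pairs $(x_j(u),a(u))$, and then to all pairs $(a(u),x_j(u+e))$. Starting from $a=0$, this shifts channel $j$ and restores $a=0$. Repeat for $j=1,\dots,c$. $\square$

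This proof holds for every $D\ge1$.

## C Proof that the Jacobian decides representability

*Proof of Proposition 2.* We prove (a) that the condition is necessary, (b) that a NODE carries $Ax$ to $\Phi(x)$, and (c) that the condition gives a flow from $(x,0)$ to $(Ax,0)$.

*Part (a).* If a flow represents $\Phi$, the first $c$ columns of $\hat J_t$ deform $\binom I0$ to a matrix $\binom{\hat A}{\hat B}$. Scaling $\hat B$ to zero preserves injectivity. The same conclusion holds if the upper block of $J_T$ is only at distance less than $1/\|A^{-1}\|$ from $A$, since the segment joining it to $A$ consists of invertible operators.

*Part (b).* Put $b=\Phi(0)$ and $\Psi(y)=\Phi^{-1}(b+y)$. For $0\le t\le1$ let
$$\Phi_t(x)=\int_0^1D\Phi(\tau tx)x\,d\tau,\qquad\Psi_t(y)=\int_0^1D\Psi(\tau ty)y\,d\tau.$$
For $t>0$ these equal $(\Phi(tx)-b)/t$ and $\Psi(ty)/t$. For $t=0$ they equal $Ax$ and $A^{-1}y$. They are therefore mutually inverse and convolutional. They are also jointly smooth in the signal and in $t$, with derivatives bounded on balls.

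The map $\partial_t\Phi_t$ is a uniform limit of difference quotients on balls, so it is convolutional. Hence so is
$$g(y,t)=(\partial_t\Phi_t)(\Psi_t(y)).$$
The curves $t\mapsto\Phi_t(x)$ are trajectories of $g$ from $Ax$ to $\Phi(x)-b$.

For $x$ in a given ball, these curves stay in a ball of some radius $M$. Let $\chi$ be a smooth compactly supported function equal to the identity on $[-M,M]$, applied entrywise. Then $g(\chi(y),t)$ has bounded derivative and the same trajectories from these starting points. Following it with the constant field $b$ completes this part.

*Part (c).* Let $H_t$ be the assumed deformation, running from $\binom I0$ to $\binom{\hat A}0$. By compactness its smallest singular value is bounded away from zero. Subdivide the time interval finely, replace $H_t$ at each interior node by a close Fejér mean, and interpolate linearly. Fejér means of real maps are real. We obtain a piecewise linear path $E_t$ of matrices over $\mathcal W$ with the same endpoints and with injective symbols.

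By Wiener's lemma,
$$M_t=\dot E_t(E_t^*E_t)^{-1}E_t^*$$
is a piecewise continuous path of matrices over $\mathcal W$. It satisfies $\dot E_t=M_tE_t$. So the field $f(h,t)=M_th$ carries $(x,0)$ to $(Ax,0)$. Now run the field of part (b) on the data channels, keeping the others fixed. $\square$

## D Proof of the channel count

### D.1 Reduction to spheres

Let $V_{c,p}=U(c+p)/U(p)$ be the space of orthonormal $c$-frames in $\mathbb C^c\oplus\mathbb C^p$, with base point $\binom I0$. Let $\iota:U(c)\to V_{c,p}$ be the map $B\mapsto\binom B0$. Polar decomposition is a deformation retraction of the injective matrices onto the frames, and it commutes with conjugation. We may therefore assume that $\hat A$ is unitary and work in $V_{c,p}$.

Give $\mathbb S^d=\mathbb R^d\cup\{\infty\}$ the involution $k\mapsto-k$ and the base point $\infty$. All maps from spheres are based. A real map is *null* if it is homotopic to the constant map through real based maps.

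**Lemma 1.** *Every real map $B:\mathbb T^D\to U(c)$ is a pointwise product of real maps $B_K$, $K\subseteq\{1,\dots,D\}$, where $B_K$ factors through a real map $\mathbb S^{|K|}\to U(c)$. If each $\iota\circ B_K$ is null, then $B$ satisfies the condition of Proposition 2.*

*Proof.* Write
$$B(k)=\big[B(k)B(k|_{k_1=0})^{-1}\big]\,B(k|_{k_1=0}).$$
Apply the same splitting to both factors using $k_2$, and continue through $k_D$. Each final factor $B_K$ depends only on the $k_i$ with $i\in K$, and equals $I$ when one of them is zero. It thus factors through the one-point compactification of $(0,2\pi)^K$. The involution acts there as reflection in the center, so this space is $\mathbb S^{|K|}$. The constant $B_\emptyset=B(0)$ is regarded as a map on $\mathbb S^0$.

The condition of Proposition 2 is closed under products. Indeed, multiplying a deformation of $\binom B0$ on the right by $B'$ deforms $\binom{BB'}0$ to $\binom{B'}0$. $\square$

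Let $Y$ be a space with an involution $y\mapsto\bar y$ fixing its base point, and let $d\ge1$. Represent $\gamma\in\pi_d(Y)$ by a map on the half-space $\{k_d\ge0\}$ that sends its boundary and $\infty$ to the base point. Extend it to the other half-space by $k\mapsto\overline{\gamma(-k)}$. The resulting real map is the *transfer* $\operatorname{tr}\gamma$. Its real homotopy class depends only on $\gamma$, and $\operatorname{tr}0$ is null. We use two further properties.

**(T1)** If a real map $\mathbb S^d\to Y$ is null on the equator $\mathbb S^{d-1}=\{k_d=0\}\cup\{\infty\}$, it is homotopic through real maps to a transfer. To see this, extend the null-homotopy over one hemisphere and mirror it on the other.

**(T2)** With the orientation of $\mathbb R^d$, the mirrored half of $\operatorname{tr}\gamma$ represents $(-1)^d\bar\gamma$.

### D.2 Facts from homotopy theory

Let $U=\bigcup_cU(c)$ and $W_p=\bigcup_cV_{c,p}$, where each inclusion adds a data channel carrying the identity. We use the following published results.

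**(F1)** Real homotopy classes of based real maps $\mathbb S^d\to U$ form the group $\widetilde{KR}{}^{-1}(\mathbb S^d)\cong KO^{d-1}(\mathrm{pt})$. It vanishes for $d\equiv2,3,4,6\pmod8$ (Atiyah, 1966).

**(F2)** The group $\pi_i(U)$ is $\mathbb Z$ for odd $i$ and $0$ for even $i$, and $\pi_i(U(n))\cong\pi_i(U)$ for $i<2n$ (Bott, 1959). For $p\ge1$, $\pi_{2p}(U(p))=\mathbb Z/p!$ (Bott, 1958). For odd $p$, $\pi_{2p+1}(U(p))=0$ (Kervaire, 1960).

**(F3)** By the standard connectivity of Stiefel manifolds, $W_p$ is $2p$-connected and its subspace of real frames is $(p-1)$-connected. The group $\pi_{2p+1}(W_p)=\mathbb Z$ is generated by $V_{1,p}$, the unit sphere of $\mathbb C^{p+1}$. Conjugation therefore acts on this group by $(-1)^{p+1}$.

The exact sequence of the fibration $U(p)\to U\to W_p$ and (F2) give
$$\iota_*\pi_{2p+1}(U)=p!\,\pi_{2p+1}(W_p),\qquad\pi_{2p+2}(W_p)=0\ \text{ for odd }p.\tag{1}$$

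### D.3 The upper bound

**Lemma 2.** *Let $p$ be odd and $d\le2p+2$. For every real map $B:\mathbb S^d\to U$, the map $\iota\circ B$ is null in $W_p$.*

*Proof.* We use induction on $d$. The case $d=0$ holds because the real frames are connected.

Suppose $1\le d\le2p$ or $d=2p+2$. The restriction of $\iota\circ B$ to the equator is null by induction. By (T1), $\iota\circ B$ is the transfer of a class in $\pi_d(W_p)$. This group vanishes by (F3) or (1).

It remains to treat $d=2p+1$. If $p=1$, then $B$ itself is null by (F1). Let $p\ge3$. Since $2p\equiv2\pmod4$, (F1) shows that $B$ is null on the equator already as a map to $U$. So $B\simeq\operatorname{tr}\beta$ for some $\beta\in\pi_d(U)$. Since $p!$ is even, (1) gives
$$\iota\circ B\simeq\operatorname{tr}(2\gamma)\quad\text{for some }\gamma\in\pi_d(W_p).$$

Represent $2\gamma$ by two copies of $\gamma$ supported in small disjoint balls in the upper half-space. The transfer is supported in these balls and their two mirror images. Translate the second ball into the lower half-space, while its mirror image moves oppositely. Because $d\ge2$, the path can be chosen so that the four balls remain disjoint, provided they are small enough. This is a homotopy through real maps.

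The upper half-space now contains one copy of $\gamma$ and one mirrored copy. By (T2) and (F3), the latter represents $(-1)^d(-1)^{p+1}\gamma=-\gamma$. Hence $\operatorname{tr}(2\gamma)\simeq\operatorname{tr}(\gamma-\gamma)$, which is null. $\square$

**Lemma 3.** *Let $p$ be odd, $d\le2p+2$ and $c\ge1$. For every real map $B:\mathbb S^d\to U(c)$, the map $\iota\circ B$ is null in $V_{c,p}$.*

*Proof.* If $c=1$, use one extra coordinate. Follow $(B\cos\theta,\sin\theta)$ and then $(\sin\theta,\cos\theta)$, for $0\le\theta\le\pi/2$. The base point travels along a path of real frames and then retraces it, so the homotopy can be made based.

Let $c\ge2$ and take the null-homotopy in $W_p$ from Lemma 2. The space $V_{c,p}$ is the fiber of $W_p\to W_{c+p}$. By (F3), the pair $(W_p,V_{c,p})$ is $2(c+p)$-connected, and the corresponding pair of real frames is $(c+p-1)$-connected.

Relative to its ends and to $\{\infty\}\times[0,1]$, the cylinder $\mathbb S^d\times[0,1]$ has one fixed cell, $\{0\}\times(0,1)$. Its other cells are swapped in pairs and have dimension at most $d+1\le2(c+p)$. First compress the fixed cell into the real frames of $V_{c,p}$. Then, in order of dimension, compress one cell of each pair into $V_{c,p}$ and mirror the deformation on the other. This yields a null-homotopy in $V_{c,p}$. $\square$

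*Proof of the first assertion of Theorem 2.* The number $n=2\lceil D/4\rceil-1$ is odd, and $D\le2n+2$. Apply Lemmas 3 and 1 with $p=n$, and then Proposition 2. $\square$

### D.4 The lower bound

*Proof of the second assertion of Theorem 2.* If $n=1$, use the shift. Otherwise put $p=n-1$, which is even, and $d=2n-1\le D$. It suffices to rule out this value of $p$, since unused channels can always be added.

Let $\beta$ generate $\pi_d(U(n))$. By (1), $\gamma=\iota_*\beta$ is nonzero in $\pi_d(W_p)=\mathbb Z$. By (T2) and (F3), the ordinary homotopy class of $\iota\circ\operatorname{tr}\beta$ is
$$\gamma+(-1)^d(-1)^{p+1}\gamma=2\gamma\ne0.$$
By the Hurewicz theorem, this map is nonzero on $H_d$.

Let $B$ be the composite of the coordinate projection $\mathbb T^D\to\mathbb T^d$, the collapse $\mathbb T^d\to\mathbb S^d$ from Lemma 1, and $\operatorname{tr}\beta$. The collapse has degree $\pm1$, so $\iota\circ B$ is nonzero on $H_d$. It is therefore not homotopic to a constant in $W_p$.

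A sufficiently close Fejér mean of $B$ is homotopic to $B$ through invertible symbols. It is the symbol of a real convolution with a finite kernel, which is an invertible layer by Wiener's lemma. Extending it by the identity on $c-n$ further channels does not change the class in $W_p$. By Proposition 2, it cannot be represented with $p$ channels. $\square$

## E Proof of the classification on images

*Proof of Theorem 1.* The implication (1)$\Rightarrow$(2) is A.3.

*(3)$\Rightarrow$(1).* We first show that a real map $B:\mathbb S^1\to U(c)$ is null if $\det B$ has winding number zero. The argument of $\det B$ changes by the same amount on the two half-lines, so it changes by zero on each. Hence $B(0)\in SO(c)$. This group is connected, so $B\simeq\operatorname{tr}\gamma$ by (T1). The winding number of $\det\operatorname{tr}\gamma$ is twice that of $\det\gamma$, and the latter classifies $\pi_1(U(c))$. So $\gamma=0$.

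Next, every real map $\mathbb S^2\to U(c)$ is null. Its restriction to the equator extends over a hemisphere, so it has winding number zero and is null. Now use (T1) and $\pi_2(U(c))=0$.

Apply Lemma 1 to the unitary part of $\hat A$. The factor $B_\emptyset$ is null because the sign is positive. The factors $B_{\{1\}}$ and $B_{\{2\}}$ are null because the index is zero. The factor $B_{\{1,2\}}$ is always null. Proposition 2 with $p=0$ gives (1), on any prescribed ball.

*(2)$\Rightarrow$(3).* An equivariant flow restricts to an orientation-preserving homeomorphism of the space $\mathbb R^c$ of constant signals. Its degree on $[-1,1]^c$ over $\Phi(0)$, when defined, is $0$ or $1$. The corresponding degree of $\Phi$ is its sign. Degree is stable under small uniform perturbations, so the sign is $+1$.

If the index were nonzero, a single field approximating $\Phi$ within $\varepsilon$ would contradict Theorem 3(b) for large $N$. The proof of Theorem 3(b) below uses only the implications (3)$\Rightarrow$(1)$\Rightarrow$(2). $\square$

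## F Proof of the cost bounds

Number the columns of the grid modulo $N$. An *entry* is one channel at one pixel.

**Lemma 4.** *Let $P$ be a signed permutation of the data entries that takes channel $j$ of column $i$ to channel $j$ of column $i-s_j$, where $|s_j|\le N/2$. Suppose that a field of range $r$ and cost $\Lambda$ on $c+p$ channels has data output within $1/2$ of $Px$ for all $\|x\|\le1$. Put $R=r(\lceil5\Lambda\rceil+3)$. Then $|s_j|<R$ for all $j$, and*
$$N<6R\qquad\text{or}\qquad\Big|\sum_js_j\Big|\le3pR.$$
*If some $s_j\ne0$, then also $\Lambda\ge\log(3/2)$.*

*Proof.* Write $\phi(x)$ for $\phi(x,0)$, and $Pa$ for the destination of an entry $a$. We use the hypothesis only through
$$|\phi(x)_{Pa}-\phi(-x)_{Pa}|\ge1\qquad\text{whenever }\|x\|=|x_a|=1.\tag{2}$$
Let $z(t)$ be the trajectory from $0$. Replacing $f$ by $f(z(t)+h,t)-f(z(t),t)$ preserves the range, the cost and (2). So we may assume $f(0,t)=0$.

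*Light cone.* Let $\ell(t)=\operatorname{Lip}(f(\cdot,t))$ and $\eta=2^{-R/r}e^{3\Lambda}$. Since $e^3<32$, we have $\eta\le1/8$. For a column $i$, define
$$\|h\|_i=\max_{i'}\,2^{-\operatorname{dist}(i,i')/r}\,\big\|h|_{\text{column }i'}\big\|.$$
Because $f$ has range $r$, it is $2\ell(t)$-Lipschitz in this norm. By Gronwall's lemma, the flow and its inverse are $e^{2\Lambda}$-Lipschitz in it.

Let $x$ be the unit vector at an entry $a$ of channel $j$. Then (2) gives $1\le2e^{2\Lambda}2^{-|s_j|/r}$, which forces $|s_j|<R$. We also have $\|\phi(\pm x)\mp x\|\le e^\Lambda-1$. If $s_j\ne0$, then $x_{Pa}=0$, so (2) gives $1\le2(e^\Lambda-1)$.

*Cutting the field.* Assume $N\ge6R$. After a reflection we may assume $\sum_js_j\ge0$. Let $\Omega$ be the set of columns $1,\dots,5R$. Let $\psi$ be the flow of the field that equals $f$ on $\Omega$ and vanishes elsewhere. It satisfies the same Lipschitz bounds as $\phi$, and $\|\psi_t(x)\|\le e^\Lambda$ for $\|x\|\le1$.

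For $R\le i\le4R$, the two fields differ only at distance at least $R$ from column $i$. So $\delta(t)=\|\phi_t(x)-\psi_t(x)\|_i$ satisfies
$$\delta(t)\le\int_0^t\ell(\tau)\big(2\delta(\tau)+2^{-R/r}e^\Lambda\big)\,d\tau.$$
Gronwall's lemma gives
$$\|\phi(x)-\psi(x)\|_i\le\eta\qquad(R\le i\le4R,\ \|x\|\le1).\tag{3}$$

*Counting dimensions.* Let $\mathcal I$ consist, for each data channel $j$, of its entries in columns $1,\dots,4R+s_j$. Let $\mathcal O$ consist of the data entries in columns $1,\dots,4R$ and the extra entries in columns $1,\dots,3R$. Then
$$|\mathcal I|-|\mathcal O|=N\Big(\sum_js_j-3pR\Big).$$
Suppose this is positive. By the Borsuk–Ulam theorem there is an $x$ supported on $\mathcal I$, with $\|x\|=1$, such that $\psi(x)=\psi(-x)$ on $\mathcal O$. Choose an entry $a$ with $|x_a|=1$, and let $i$ be its column.

If $i\ge2R$, then $Pa$ belongs to $\mathcal O$ and its column lies between $R$ and $4R$. By (3), the left side of (2) is at most $2\eta<1$, a contradiction.

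If $i<2R$, then $\psi(x)-\psi(-x)$ vanishes on every column at distance less than $R$ from $i$. Indeed, such a column either lies entirely in $\mathcal O$, or lies outside $\Omega$, where both states are zero. The Lipschitz bound for $\psi^{-1}$ gives
$$2=\|x-(-x)\|_i\le e^{2\Lambda}\|\psi(x)-\psi(-x)\|_i\le e^{2\Lambda}\,2^{-R/r}\,2e^\Lambda=2\eta,$$
again a contradiction. $\square$

*Proof of Theorem 3(a).* For the lower bound, apply Lemma 4 with $r=1$ and all $s_j=s$, numbering the columns accordingly. Since $\Lambda\ge\log(3/2)>0.4$, we have $R\le5\Lambda+4\le15\Lambda$. Hence either $N<90\Lambda$, or $p\ge1$ and $s(1+c/p)\le4R\le60\Lambda$.

For $p\ge1$, apply the construction of Appendix B to $p$ data channels at a time. Repeating it $s$ times costs $\pi s\lceil c/p\rceil\le\pi s(1+c/p)$.

For the bound $5N$, no extra channel is needed. Odd–even transposition sort performs the cyclic shift of each row in $N$ rounds of disjoint adjacent swaps. Replace each swap by a quarter turn, at total cost at most $\pi N/2$. The result is the shift with some signs changed. It has determinant $1$, and so does the shift, whose sign is $(-1)^{(N-1)scN}$. So the number of wrong signs is even.

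Take a path through all data entries in which consecutive entries lie in equal or adjacent pixels. Pair the wrong entries consecutively along it. Negating both ends of every edge between paired entries corrects exactly the wrong signs. These edges split into two matchings, and half turns on each matching cost $\pi$. The total is at most $\pi N/2+2\pi\le5N$. $\square$

*Proof of Theorem 3(b).* By symmetry, assume that the component of $\operatorname{ind}\Phi$ along the rows is nonzero. Let $P$ shift the first channel by $\operatorname{ind}\Phi$ and multiply it by the sign of $\Phi$. Then $\Theta=P\circ\Phi^{-1}$ has sign $+1$ and index $0$.

Fix a ball containing every point within distance $1$ of $\Phi(\{\|x\|\le1\})$, and let $L\ge1$ be a Lipschitz constant of $\Theta$ on it. By Appendix E and A.3, some equivariant field of range $r_0$ and cost $\Lambda_0$ has flow within $1/4$ of $\Theta$ on this ball. None of these quantities depends on $N$. Put $\varepsilon=1/(4L)$.

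If $\phi$ is within $\varepsilon$ of $\Phi$, then following $\phi$ by this flow gives a map within $1/2$ of $P$. For $N\ge2\|\operatorname{ind}\Phi\|$, Lemma 4 with $p=0$ yields
$$N<6\max(r,r_0)\big(5(\Lambda+\Lambda_0)+4\big).$$
This proves the claim, after enlarging $C$ to cover the smaller values of $N$. $\square$

## G Proof that one $3\times3$ block suffices

*Proof of Corollary 1.* Call a map of $X_{c+1}$ *short* if it is a finite composition of flows of autonomous, equivariant, Lipschitz fields of range 1. We approximate $(x,0)\mapsto(\Phi(x),0)$ by short maps, and then approximate short maps by the stated architecture.

*Shears.* For distinct channels $i,j$ and $w\in\mathcal W$, let $e_{ij}(w)$ be the shear $h_i\mapsto h_i+wh_j$. If $w=\alpha S^v$ with $\|v\|\le1$, it is the time-one flow of $\dot h_i=wh_j$, so it is short. For a one-pixel shift $z$, the identities
$$e_{12}(z)e_{21}(-z^{-1})e_{12}(z)=\begin{pmatrix}0&z\\-z^{-1}&0\end{pmatrix},\qquad\begin{pmatrix}0&z\\-z^{-1}&0\end{pmatrix}\begin{pmatrix}0&-1\\1&0\end{pmatrix}=\begin{pmatrix}z&0\\0&z^{-1}\end{pmatrix}$$
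show that $\operatorname{diag}(z,z^{-1})$ is short on any two channels. Conjugation by it turns $e_{12}(w)$ into $e_{12}(z^2w)$. Hence $e_{ij}(\alpha S^v)$ is short for every $v$, and $e_{ij}(w)$ is short for every finite kernel $w$.

*The linear part.* Theorem 2 and part (c) of Appendix C give a path $G_t$ in $GL_{c+1}(\mathcal W)$ from $I$ to a matrix whose first $c$ columns are $\binom A0$. Dividing the last column by $\det G_t$ puts the path in $SL_{c+1}(\mathcal W)$. Its endpoint is therefore a product of determinant-one matrices arbitrarily close to $I$. Over a commutative Banach algebra, each such matrix is a product of shears (Milnor, 1971, §7). Truncating their kernels gives short maps that approximate $(x,0)\mapsto(Ax,0)$.

*The nonlinear part.* Consider the field of part (b) of Appendix C. By compactness and universal approximation (Leshno et al., 1993), it can be approximated uniformly on any ball by fields of the following form. They are piecewise constant in time and are finite sums of terms $\alpha\operatorname{ReLU}(Lx+\beta)$, each acting on one channel, where $L:X_c\to X_1$ is a convolution with a finite kernel.

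By Gronwall's lemma and the convergence of Euler splitting for Lipschitz fields, its flow is a uniform limit on balls of compositions of steps
$$x_j\mapsto x_j+\tau\alpha\operatorname{ReLU}(Lx+\beta).$$
To imitate one step, use the extra channel $a$ and apply the three short maps
$$a\mapsto a+Lx,\qquad x_j\mapsto x_j+\tau\alpha\operatorname{ReLU}(a+\beta),\qquad a\mapsto\delta a\quad(\delta>0).$$
In the limit $\delta=0$, starting from $a=0$, they perform the step and restore $a=0$. All these maps are Lipschitz uniformly in $\delta\le1$, so any fixed finite composition converges uniformly on balls as $\delta\to0$. Fix this approximation first, and then make the linear approximation accurate enough for its Lipschitz constant.

*The architecture.* A short map is the flow of an equivariant Lipschitz field of range 1. Multiplying each time piece by a bump function makes this field continuous in $t$ without changing the final map. Its value at a pixel is then a continuous function of $t$ and the surrounding $3\times3$ patch.

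On a bounded set, a large bias lets the first $1\times1$ convolution and ReLU pass the state through affinely. The remaining two convolutions form an arbitrary one-hidden-layer ReLU network of the patch and $t$. They can therefore approximate the field uniformly on a ball containing a neighborhood of all relevant trajectories. Gronwall's lemma completes the proof. $\square$
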